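# Nearly Instance-Optimal Algorithms for Certifying Database Join Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small an upper bound on the size of a join a streaming algorithm can report, when the bound must hold with probability 9/10 on every input. We consider a constant number of streams joined on one attribute, with non-negative frequencies that occupy less than half of the domain, and with worst-case item names and arrival order. On each such database, a single linear sketch comes within a factor $1+\epsilon$ of the bound reported by any one-pass algorithm, even one designed for that database. It uses $\epsilon^{-2}\,\mathrm{polylog}$ times that algorithm's space. With a second pass and a further factor $p$ in space, it does the same against $p$-pass algorithms. Both benchmarks are explicit functions of residual self-join sizes.

## 1 Introduction

Estimating the size of a join from small summaries is a basic task in query optimization and stream monitoring [4, 11, 16, 17]. A system that acts on an estimate also needs to know how wrong the estimate can be. In particular, it needs an upper bound that it can trust without assumptions on the data [1, 14].

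Ganguly, Kesh and Saha [17] express the error of their join size estimators in terms of the *residual self-join size*, which is the self-join size that remains when the most frequent items are removed. Their algorithm REDSKETCH-A also estimates this quantity from its own sketch, so the scale of its error is observable. This suggests a question. *On a given database, what is the smallest upper bound on the join size that an algorithm with a given memory can certify?* We show that residual self-join sizes determine the answer, up to polylogarithmic factors in the memory, once they are read at all ranks.

**Data Stream Model and Notation.** Let $\mathcal D=\{0,\dots,N-1\}$, where $N\ge2$, and fix a constant $d\ge2$. The input consists of $d$ interleaved streams $R_1,\dots,R_d$ of integer updates $(i,v)$, with $i\in\mathcal D$. The frequency $f_{j,i}$ is the sum of the updates to $i$ in $R_j$. Deletions are allowed, but the final frequencies must be non-negative. We write $m$ for the sum of $|v|$ over all updates. The *database* is $F=(f_1,\dots,f_d)$, and its join size is
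$$J=\sum_i J_i,\qquad J_i=\prod_{j=1}^d f_{j,i}.$$
Hidden constants may depend on $d$.

For a non-negative vector $v$, let $v_{(r)}$ be its $r$-th largest entry. Let $\mathrm{SJ}^{top}(v,r)$ be the sum of the squares of the $r$ largest entries, and $\mathrm{SJ}^{res}(v,r)$ the sum of the squares of the others. If the $r$ largest entries sum to $x$, then
$$\mathrm{SJ}^{res}(v,r)\le \frac xr\,(\|v\|_1-x)\le\frac{\|v\|_1^2}{4r}.\tag{1}$$

Put $\Delta_j(k)=(\mathrm{SJ}^{res}(f_j,k)/k)^{1/2}$. For $V\subseteq[d]$, let $w_{V,i}=\prod_{j\in V}f_{j,i}$, so that $w_\emptyset$ is the all-ones vector. Our two parameters are
$$B_k=\prod_{j=1}^d\Delta_j(k),\qquad H_k=\sum_{V\subsetneq[d]}\ \max_{1\le r\le N}\ \big(r\cdot \mathrm{SJ}^{top}(w_V,r)\big)^{1/2}\prod_{j\notin V}\Delta_j(kr).\tag{2}$$
Since $\Delta_j(kr)\le\Delta_j(k)/\sqrt r$, the summand for $V=\emptyset$ equals $B_k$. For two streams $R$ and $S$, the definitions read
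$$B_k=\frac{(\mathrm{SJ}^{res}(R,k)\,\mathrm{SJ}^{res}(S,k))^{1/2}}{k},$$
$$H_k=B_k+\max_r\Big(\frac{\mathrm{SJ}^{top}(R,r)\,\mathrm{SJ}^{res}(S,kr)}{k}\Big)^{1/2}+\max_r\Big(\frac{\mathrm{SJ}^{res}(R,kr)\,\mathrm{SJ}^{top}(S,r)}{k}\Big)^{1/2}.$$

An algorithm is *sound* if, on every insert-only input, it outputs a number $J^+$ with $\Pr\{J^+\ge J\}\ge 9/10$. A *presentation* of $F$ is an insert-only input whose database is $F$, up to one permutation of $\mathcal D$ applied to all the streams. We judge an algorithm on $F$ by its worst presentation. Some such convention is necessary: with fixed item names, an algorithm could recognize $F$ by a fingerprint and print a stored answer.

**Previous work.** Consider two streams with self-join sizes $\mathrm{SJ}(R),\mathrm{SJ}(S)$ and total frequencies $m_R,m_S$, and a summary of about $k$ counters.

- The product of sketches [4, 11] has error $O((\mathrm{SJ}(R)\mathrm{SJ}(S)/k)^{1/2})$.
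- COUNT-MIN [12] returns an upper bound of $J+O(m_Rm_S/k)$.
- Following skimmed sketches [16], the guarantee of REDSKETCH-A [17] is stated in terms of $\Lambda/\sqrt k$, where $\Lambda=(\mathrm{SJ}(R)\mathrm{SJ}^{res}(S,k))^{1/2}+(\mathrm{SJ}^{res}(R,k)\mathrm{SJ}(S))^{1/2}$.

From (1) and (2), we have $H_k\le\frac32\Lambda/\sqrt k$ and $H_k\le\frac54m_Rm_S/k$. The gaps can be polynomial.

For stored vectors, coordinated sampling has an error that depends on the unknown intersection of the supports [7, 13]. Summaries for set intersection are well understood in the worst case [22]. Pessimistic estimators, such as the degree sequence bound, give deterministic upper bounds from statistics of each relation [1, 14], and lower bounds of this kind are studied in [23]. Ting [24] derives confidence intervals from the counters of a COUNT-MIN sketch. Cohen, Geri and Pagh [10] give data-dependent guarantees for frequency statistics of one stream.

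The space lower bounds in [4, 5, 22] are proved on specially constructed inputs. We know of no earlier one that applies to each individual database. Our notion of optimality is instance optimality [15], in its order-oblivious [3] and unlabeled [18] forms. The instance-optimal join size estimator of [2] concerns running time on stored tables.

**Contributions.** We give two algorithms, and lower bounds that match them database by database. Below, $\tilde O$ hides polynomials in $\log(mN)$ and $\log\frac1\delta$.

1. CERTSKETCH makes one pass and uses $\tilde O(k/\epsilon^2)$ bits. With probability $1-\delta$, it returns an interval that contains $J$ and has length at most $\epsilon(J+H_k)$ (Theorem 1).
2. CERTSKETCH-2 makes two passes and replaces $H_k$ by $B_k$ (Theorem 2).
3. Let $F$ be any database with fewer than $N/2$ distinct items. On some presentation of $F$, a sound one-pass algorithm with $s$ bits reports at least $J+H_k$ with probability $4/5$, for some $k=O(s\log^2N)$. With $p$ passes, the same holds with $J+B_k$ and $k=O(ps\log N)$ (Theorem 3).

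Thus, on such databases, our upper bounds are within a factor $1+\epsilon$ of those of any sound competitor whose space is smaller by a factor $\tilde O(\epsilon^{-2})$ (Corollary 1; the factor is $\tilde O(p\epsilon^{-2})$ for $p$ passes). A second pass removes the terms that pair frequent items of one stream with the residual of another. Any constant number of further passes saves only polylogarithmic factors.

As an example, let both streams have the frequencies $\lfloor(n/r)^\alpha\rfloor$, $1\le r\le n$, aligned in any way, where $0\le\alpha<\frac12$ is fixed and $N>4n$. For $k\le n/2$, we have $H_k=\Theta(n/k^{1-\alpha})$ and $B_k=\Theta(n/k)$. If $J$ is at least a large constant times $n^\alpha$, the space for certifying an upper bound of at most $2J$ is as follows, up to polylogarithmic factors.

| Method | Space |
|---|---|
| COUNT-MIN guarantee | $n^2/J$ |
| Product of sketches, or an error bar of $\Lambda/\sqrt k$ | $(n/J)^2$ |
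| One pass, necessary and sufficient | $(n/J)^{1/(1-\alpha)}$ |
| A constant number $p\ge2$ of passes, necessary and sufficient | $n/J$ |

Our point estimate is the recursive sum of Braverman and Ostrovsky [8] over the subsampled streams of Indyk and Woodruff [19]. What we add is an error bar computed from the sketch, together with its analysis. The lower bound uses the Hellinger distance method for multi-party disjointness [5, 20], and the two-point argument for confidence intervals familiar from statistics [21]. Its new element is that the hard input is built from the given database by merging some of its items.

**Organization.** Section 2 recalls the tools that we need. Sections 3 and 4 describe and analyze the two algorithms. Section 5 proves the lower bounds and the optimality statements, and Section 6 lists what remains open.

## 2 Review

*CountSketch* [9]. A table with $A$ buckets uses a pair-wise independent hash function $h$ and independently chosen four-wise independent signs $x_i$. Bucket $b$ stores $X_b=\sum_{h(i)=b}x_if_i$, and the table estimates $f_i$ by $x_iX_{h(i)}$. A CountSketch structure consists of several independent tables.

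*Hellinger distance.* For distributions $P,Q$ on a finite set, let $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The total variation distance is at most $\mathrm{Hel}(P,Q)$. The Kullback–Leibler divergence is at least $\mathrm{Hel}^2(P,Q)$. We measure information in nats. The next lemma is due to Jayram, and we include his short proof.

**Lemma 1 ([20]).** *For $A\subseteq[t]$, let $P_A$ be a distribution of the form $P_A(\Pi)=\phi(\Pi)\prod_{\tau\in A}\phi'_\tau(\Pi)\prod_{\tau\notin A}\phi_\tau(\Pi)$. Then $\mathrm{Hel}^2(P_\emptyset,P_{[t]})\le4\sum_{\tau}\mathrm{Hel}^2(P_\emptyset,P_{\{\tau\}})$.*

*Proof.* By adding factors equal to 1, assume that $t$ is a power of 2. For disjoint sets $A,A'$, we have $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise, so $\mathrm{Hel}(P_A,P_{A'})=\mathrm{Hel}(P_\emptyset,P_{A\cup A'})$.

Let $A_1,\dots,A_n$ partition $[t]$, with $n$ even. Any vectors satisfy $\sum_{a<b}\|v_a-v_b\|^2\le n\sum_a\|v_a-v_0\|^2$, and the pairs $a<b$ split into $n-1$ perfect matchings. Hence the sets can be united in pairs so that $\sum_a\mathrm{Hel}^2(P_\emptyset,P_{A_a})$ grows by a factor of at most $\frac n{n-1}$. Start from the singletons and repeat. The total factor is at most $\prod_{a\ge1}(1-2^{-a})^{-1}<4$. □

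## 3 Algorithm CERTSKETCH for certifying join sizes

The algorithm takes an integer $k\ge1$ and an accuracy $0<\epsilon\le1$. It sets
$$\epsilon_0=\epsilon/5,\qquad L=\lceil\log_2(32N)\rceil,\qquad q=\lceil2^{13}dL^2/\epsilon_0^2\rceil,\qquad K=3kq .$$

For each level $0\le\ell<L$, it draws pair-wise independent uniform signs $\{\xi_{\ell,i}\}_i$, which all the streams share. Let $\mathcal D_0=\mathcal D$ and $\mathcal D_{\ell+1}=\{i\in\mathcal D_\ell:\xi_{\ell,i}=1\}$. For each $\ell<L$ and each $j$, it keeps a CountSketch structure of the items of $R_j$ that lie in $\mathcal D_\ell$. The structure has $T=O(\log N)$ tables of $96K$ buckets, where $T$ is a multiple of 24. All these random choices are independent.

To answer a query, consider the $T$ estimates of $f_{j,i}$ at level $\ell$, for $i\in\mathcal D_\ell$. Let $\underline f_{j,\ell,i}$ be the $(T/24)$-th smallest and $\overline f_{j,\ell,i}$ the $(T/24)$-th largest, with negative values replaced by 0. Put
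$$\underline J_{\ell,i}=\prod_j\underline f_{j,\ell,i},\qquad \overline J_{\ell,i}=\prod_j\overline f_{j,\ell,i},\qquad u_{\ell,i}=\overline J_{\ell,i}-\underline J_{\ell,i}.$$
The estimate and its error bar are
$$\hat J=-\sum_{\ell<L}2^\ell\sum_{i\in\mathcal D_\ell}\xi_{\ell,i}\,\underline J_{\ell,i},\qquad \eta=\Big(32L\sum_{\ell<L}4^\ell\,\mathrm{SJ}^{top}(u_\ell,q)\Big)^{1/2}.\tag{3}$$
From these we form
$$J^-=\frac{\max(0,\hat J-\eta)}{1+\epsilon_0},\qquad J^+=\frac{\hat J+\eta}{1-\epsilon_0}.$$
The algorithm runs $O(\log\frac1\delta)$ independent copies and returns the median of each endpoint.

**Theorem 1.** *For every input with non-negative final frequencies, with probability at least $1-\delta$,*
$$J^-\le J\le J^+\qquad\text{and}\qquad J^+-J^-\le\epsilon\,(J+H_k).$$
*The algorithm is a linear sketch of $O(k\epsilon^{-2}\log^4N\cdot\log(mN)\cdot\log\frac1\delta)$ bits. An update takes expected time $O(\log N\cdot\log\frac1\delta)$, and a query scans the domain.*

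**Analysis.** We analyze one copy. Let $\Delta_{j,\ell}=(\mathrm{SJ}^{res}(f_j|_{\mathcal D_\ell},K)/K)^{1/2}$. The first lemma shows that the two quantiles enclose the frequency. It uses the fourth moment method [6].

**Lemma 2.** *With probability at least $31/32$, for all $j$, $\ell$ and $i\in\mathcal D_\ell$,*
$$f_{j,i}-\Delta_{j,\ell}\le\underline f_{j,\ell,i}\le f_{j,i}\le\overline f_{j,\ell,i}\le f_{j,i}+\Delta_{j,\ell}.$$

*Proof.* Fix $\mathcal D_\ell$, $j$ and $i$, and let $Z$ be the error of one table. Given the hash function, we have $\mathrm E[Z]=0$ and $\mathrm E[Z^4]\le3\sigma^4$, where $\sigma^2=\mathrm E[Z^2]$. If $\sigma=0$, then $Z=0$. Otherwise, Hölder's inequality gives $\mathrm E|Z|\ge\sigma/\sqrt3$. So the positive and negative parts of $Z$ each have mean at least $\sigma/\sqrt{12}$. By the Cauchy–Schwarz inequality, $\Pr\{Z\ge0\}$ and $\Pr\{Z\le0\}$ are both at least $1/12$.

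One of the $K$ most frequent items of $\mathcal D_\ell$, other than $i$, collides with $i$ with probability at most $1/96$. The contribution of the remaining items has second moment at most $\Delta_{j,\ell}^2/96$. Hence $\Pr\{|Z|>\Delta_{j,\ell}\}\le1/48$.

By Chernoff's bound, the following holds with probability $1-e^{-\Omega(T)}$: at least $T/24$ tables have $Z\le0$, at least $T/24$ have $Z\ge0$, and fewer than $T/24$ have $|Z|>\Delta_{j,\ell}$. This gives the stated inequalities. Replacing negative values by 0 preserves them, since $f_{j,i}\ge0$. A union bound over at most $dLN$ triples completes the proof. □

The next lemma shows that the error bar is valid. We state it so that it also applies in Section 4.

**Lemma 3.** *Suppose that, for a fixed input, the numbers $\underline J_{\ell,i}$ and $\overline J_{\ell,i}$ are determined by $\mathcal D_\ell$ and the tables of level $\ell$. Outside an event of probability at most $3/32$, the following holds: if $0\le\underline J_{\ell,i}\le J_i\le\overline J_{\ell,i}$ for all $\ell$ and $i\in\mathcal D_\ell$, then $|\hat J-J|\le\eta+\epsilon_0J$.*

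*Proof.* With probability at least $31/32$, the set $\mathcal D_L$ is empty. For every $i$,
$$2^\ell\mathbf 1[i\in\mathcal D_\ell]-2^{\ell+1}\mathbf 1[i\in\mathcal D_{\ell+1}]=-2^\ell\xi_{\ell,i}\mathbf 1[i\in\mathcal D_\ell].$$
When $\mathcal D_L=\emptyset$, the left sides sum to 1 over $\ell<L$. Put $e_{\ell,i}=J_i-\underline J_{\ell,i}$. Then
$$\hat J-J=\sum_{\ell<L}M_\ell,\qquad M_\ell=2^\ell\sum_{i\in\mathcal D_\ell}\xi_{\ell,i}\,e_{\ell,i}.$$

The signs of level $\ell$ are independent of $\mathcal D_\ell$ and $e_\ell$. So the conditional second moment of $M_\ell$ is $\sigma_\ell^2=4^\ell\|e_\ell\|_2^2$. By Markov's inequality, $\sum_\ell M_\ell^2/\sigma_\ell^2\le32L$ with probability at least $31/32$, where $0/0$ is read as 0. The Cauchy–Schwarz inequality then gives
$$|\hat J-J|^2\le32L\sum_\ell\sigma_\ell^2 .$$

The sequence $Z_\ell=2^\ell\sum_{i\in\mathcal D_\ell}J_i$ is a non-negative martingale with $Z_0=J$. By the maximal inequality, $\max_\ell Z_\ell\le32J$ with probability at least $31/32$.

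The hypothesis gives $0\le e_{\ell,i}\le\min(u_{\ell,i},J_i)$. We bound the $q$ largest entries of $e_\ell$ using $u_\ell$, and the others using (1):
$$\sigma_\ell^2=4^\ell\,\mathrm{SJ}^{top}(e_\ell,q)+4^\ell\,\mathrm{SJ}^{res}(e_\ell,q)\le4^\ell\,\mathrm{SJ}^{top}(u_\ell,q)+\frac{Z_\ell^2}{4q}.$$
Therefore $|\hat J-J|^2\le\eta^2+2^{13}L^2J^2/q\le\eta^2+\epsilon_0^2J^2$. □

It remains to bound $\eta$. Let $\theta_{j,\ell}=\Delta_j(kq2^\ell)$.

**Lemma 4.** *With probability at least $31/32$, for all $j$ and $\ell$, at most $K$ items of $\mathcal D_\ell$ have $f_{j,i}>\theta_{j,\ell}$, and $\Delta_{j,\ell}\le\theta_{j,\ell}$.*

*Proof.* Fix $j$ and $\ell$, and write $\theta=\theta_{j,\ell}$. Let $y_i=\min(1,f_{j,i}^2/\theta^2)$, or $y_i=\mathbf 1[f_{j,i}>0]$ if $\theta=0$. The $kq2^\ell$ most frequent items contribute at most $kq2^\ell$ to $\sum_iy_i$. By the definition of $\theta$, the other items also contribute at most $kq2^\ell$.

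Membership in $\mathcal D_\ell$ is pair-wise independent, with probability $2^{-\ell}$. So $\sum_{i\in\mathcal D_\ell}y_i$ has mean and variance at most $2kq$. By Chebyshev's inequality, it exceeds $K=3kq$ with probability at most $2/(kq)$. If it does not, then at most $K$ items of $\mathcal D_\ell$ have frequency above $\theta$, and the squared frequencies of the others sum to at most $K\theta^2$. The total failure probability is at most $2dL/(kq)\le1/32$. □

**Lemma 5.** *Outside an event of probability at most $1/32$, the conclusions of Lemmas 2 and 4 imply that $\eta\le\epsilon_0H_k$.*

*Proof.* Write $\theta_{V,\ell}=\prod_{j\notin V}\theta_{j,\ell}$. Under the two conclusions, each of $\overline J_{\ell,i}-J_i$ and $J_i-\underline J_{\ell,i}$ is at most
$$\prod_j(f_{j,i}+\theta_{j,\ell})-\prod_jf_{j,i}=\sum_{V\subsetneq[d]}\theta_{V,\ell}\,w_{V,i}.$$
The function $\mathrm{SJ}^{top}(\cdot,q)^{1/2}$ is monotone and satisfies the triangle inequality. Hence
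$$2^\ell\,\mathrm{SJ}^{top}(u_\ell,q)^{1/2}\le Y_\ell:=2^{\ell+1}\sum_{V\subsetneq[d]}\theta_{V,\ell}\ \mathrm{SJ}^{top}(w_V|_{\mathcal D_\ell},q)^{1/2}.$$

Let $r=q2^\ell$. If $r>N$, then every $\theta_{j,\ell}$ is 0, and so $Y_\ell=0$. Suppose that $r\le N$. The squares of those of the $r$ largest entries of $w_V$ that survive in $\mathcal D_\ell$ have expected sum $2^{-\ell}\mathrm{SJ}^{top}(w_V,r)$. The square of any other entry is at most $\mathrm{SJ}^{top}(w_V,r)/r$. Therefore
$$\mathrm E\big[\mathrm{SJ}^{top}(w_V|_{\mathcal D_\ell},q)\big]\le2^{1-\ell}\,\mathrm{SJ}^{top}(w_V,r).$$
Since $\theta_{j,\ell}=\Delta_j(kr)$, Minkowski's inequality gives
$$\mathrm E[Y_\ell^2]^{1/2}\le\Big(\frac8q\Big)^{1/2}\sum_{V\subsetneq[d]}\big(r\cdot\mathrm{SJ}^{top}(w_V,r)\big)^{1/2}\prod_{j\notin V}\Delta_j(kr)\le\Big(\frac8q\Big)^{1/2}H_k .$$
By Markov's inequality, $\sum_\ell Y_\ell^2\le256LH_k^2/q$ with probability at least $31/32$. Then $\eta^2\le2^{13}L^2H_k^2/q\le\epsilon_0^2H_k^2$. □

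*Proof (Of Theorem 1).* By Lemmas 2–5, with probability at least $26/32$, a copy satisfies $|\hat J-J|\le\eta+\epsilon_0J$ and $\eta\le\epsilon_0H_k$. In that case,
$$J-\frac{2\epsilon_0(J+H_k)}{1+\epsilon_0}\le J^-\le J\le J^+\le J+\frac{2\epsilon_0(J+H_k)}{1-\epsilon_0}.$$
The medians satisfy the same inequalities with probability $1-\delta$. The two outer expressions differ by $4\epsilon_0(J+H_k)/(1-\epsilon_0^2)\le\epsilon(J+H_k)$.

A copy has $O(LTK)=O(k\epsilon^{-2}\log^4N)$ counters. In expectation, an item belongs to at most two levels, which gives the update time. □

## 4 Algorithm CERTSKETCH-2

The first pass is that of CERTSKETCH. For each level $\ell$ and each $j$, we then select the $K$ items of $\mathcal D_\ell$ with the largest values of $\overline f_{j,\ell,i}$, or all of $\mathcal D_\ell$ if it has fewer items. Let $\mathcal C_\ell$ be the union of these $d$ selections.

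The second pass counts the frequencies of the selected items exactly, in all $d$ streams. For $i\in\mathcal C_\ell$, we reset $\underline J_{\ell,i}=\overline J_{\ell,i}=J_i$, at level $\ell$ only. The output is computed from (3) as before.

**Theorem 2.** *For every input with non-negative final frequencies, with probability at least $1-\delta$, CERTSKETCH-2 returns $J^-\le J\le J^+$ with $J^+-J^-\le\epsilon(J+B_k)$. It makes two passes and obeys the space bound of Theorem 1.*

*Proof.* The set $\mathcal C_\ell$ is determined by $\mathcal D_\ell$ and the tables of level $\ell$, so Lemma 3 applies.

Assume the conclusions of Lemmas 2 and 4. For each $j$, at most $K$ items of $\mathcal D_\ell$ have $\overline f_{j,\ell,i}>2\theta_{j,\ell}$, and all of them are selected. Selected items have $u_{\ell,i}=0$. Since $d\ge2$, every other item has
$$u_{\ell,i}\le\prod_j2\theta_{j,\ell}\le\Big(\frac4{q2^\ell}\Big)^{d/2}B_k\le\frac{4B_k}{q2^\ell}.$$
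Hence $4^\ell\,\mathrm{SJ}^{top}(u_\ell,q)\le16B_k^2/q$, and $\eta^2\le512L^2B_k^2/q\le\epsilon_0^2B_k^2$. The rest follows the proof of Theorem 1. The second pass needs $O(KL)$ further counters per copy. □

## 5 Lower bounds for every database

In this section, an algorithm reads the interleaved streams with a single memory of $s\ge1$ bits. This includes algorithms that keep a separate synopsis for each stream. Random bits and computation are free, and the algorithm may depend on $F$ in any way.

**Theorem 3.** *There is a constant $C=C(d)$ such that the following holds for every database $F$ with fewer than $N/2$ distinct items.*

*(a) Let $k\ge Cs\log^2N$. There is a distribution on the presentations of $F$ on which every sound one-pass algorithm with $s$ bits outputs $J^+\ge J+H_k$ with probability at least $4/5$.*

*(b) Let $k\ge Cps\log N$. There is a distribution on the presentations of $F$ on which every sound $p$-pass algorithm with $s$ bits outputs $J^+\ge J+B_k$ with probability at least $4/5$.*

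We show that the algorithm cannot rule out that some items of $F$ have been merged, and that such a merge increases the join size.

### 5.1 Merges that cannot be detected

Let a *pool* of items of $F$ be divided into $t$ *segments*, where segment $\tau$ is an array with $g_\tau$ rows and $c$ columns. Assign a different *target* item to each of the $c$ column indices. We allow two cases.

- (i) We have $p=1$, and the targets are items of $F$ outside the pool.
- (ii) We have $c=1$, and the target does not occur in $F$.

A *merge* of $F$ chooses one row in each segment. It renames every item of the chosen rows, in all the streams, to the target of its column.

**Lemma 6.** *Suppose that $F$ has fewer than $N/2$ distinct items and that $\sum_\tau1/g_\tau\le1/(1200ps)$. Then there are a distribution on the presentations of $F$ and a distribution on the presentations of its merges, on which the outputs of any $p$-pass algorithm with $s$ bits are within total variation distance $1/10$.*

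*Proof.* Create two tokens $z^0,z^1$ for each pool item $z$, and one token for each other item of $F$. In case (ii), add a token for the target. There are at most $N$ tokens. Let $\nu$ be a uniformly random injection of the tokens into $\mathcal D$. Independently, choose a uniformly random *special* row in each segment. Let $D$ consist of $\nu$, the special rows and the random bits of the algorithm.

For $A\subseteq[t]$, define an input as follows. The segments arrive in order, followed by the remaining items of $F$. All the insertions of an item, in all $d$ streams, arrive together. Items are named by these rules.

- An item outside the pool is named by its token.
- A pool item $z$ in a non-special row is named $\nu(z^{b_z})$, where $b_z$ is a fresh uniform bit.
- An item $z$ in the special row of segment $\tau$ is named $\nu(z^0)$ if $\tau\notin A$. If $\tau\in A$, it receives the name of the target of its column.

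For $A=\emptyset$, this is a presentation of $F$. For $A=[t]$, it is a presentation of a merge.

Let the transcript $\Pi$ list the memory states at the ends of the segments, in every pass. In case (ii), it also lists the state at the end of each pass. In both cases, the output is a function of $D$ and $\Pi$ that does not depend on $A$. Let $P_A$ be the law of $\Pi$ given $D$. Given $D$, the algorithm is deterministic, the segments are independent, and the law of segment $\tau$ depends on $A$ only through whether $\tau\in A$. So the laws $P_A$ have the product form required by Lemma 1.

Fix $\tau$. For $\beta\in\{0,1\}^c$, define $Q_\beta$ like $P_\emptyset$, except that the item $z$ in column $a$ of the special row of segment $\tau$ is named $\nu(z^{\beta_a})$. Let $\bar\beta$ be the complement of $\beta$.

We claim that, as functions of the random variable $D$, the pairs $(P_\emptyset,P_{\{\tau\}})$ and $(Q_\beta,Q_{\bar\beta})$ have the same distribution. In the part of the input that determines $\Pi$ under $P_\emptyset$ and $P_{\{\tau\}}$, a target's name occurs only in the special row of segment $\tau$. In case (i), this is because the target's own insertions come after the last segment of the only pass. The tokens $z^1$ of that row are not used at all. In each column $a$, permute the three tokens $z^0$, $z^1$ and the target's token so that $z^0$ becomes $z^{\beta_a}$ and the target's token becomes $z^{1-\beta_a}$. This preserves the law of $\nu$ and carries the first pair to the second, which proves the claim.

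Now let $\beta$ be uniform, and let $\bar Q$ be the average of the $Q_\beta$. By the triangle inequality,
$$\mathrm E\big[\mathrm{Hel}^2(P_\emptyset,P_{\{\tau\}})\big]=\mathrm E\big[\mathrm{Hel}^2(Q_\beta,Q_{\bar\beta})\big]\le4\,\mathrm E\big[\mathrm{Hel}^2(Q_\beta,\bar Q)\big]\le4\,I(\beta;\Pi\mid D).$$

In this last experiment, every item of segment $\tau$ is named by a fresh uniform bit. So the choice of its special row is independent of the bits and of $\Pi$. Let $D'$ be $D$ without that choice. Let $b^{(y)}$ denote the bits of row $y$ of segment $\tau$, let $b$ denote all the bits of this segment, and let $b'$ denote the bits of the other segments. These bits are independent, so
$$I(\beta;\Pi\mid D)=\frac1{g_\tau}\sum_yI(b^{(y)};\Pi\mid D')\le\frac{I(b;\Pi\mid D')}{g_\tau}\le\frac{I(b;\Pi\mid D',b')}{g_\tau}\le\frac{ps\ln2}{g_\tau}.$$
The last step holds because, given $D'$ and $b'$, the transcript is determined by the $p$ states at the end of segment $\tau$.

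Lemma 1 now gives
$$\mathrm E\big[\mathrm{Hel}^2(P_\emptyset,P_{[t]})\big]\le16\ln2\cdot ps\sum_\tau\frac1{g_\tau}<\frac1{100}.$$
By Jensen's inequality, the two laws of $(D,\Pi)$ are within total variation distance $1/10$. □

### 5.2 Choosing the merge

*Proof (Of Theorem 3).* Put $\lambda=1+\ln N$, $G=1200dps$ and $\rho=k/(8dG\lambda)$, with $p=1$ in part (a). Choose $C$ so that $\rho\ge4^d\lambda$ in part (a) and $\rho\ge1$ in part (b). We may assume that $H_k>0$ in part (a) and $B_k>0$ in part (b), since otherwise the claim follows from soundness.

*Targets.* In part (a), let $V$ and $r$ attain the largest summand of $H_k$, taking $r=1$ if $V=\emptyset$. This summand is at least $2^{-d}H_k$. In part (b), let $V=\emptyset$ and $r=1$.

If $V=\emptyset$, we use case (ii), with $c=1$. Otherwise, since $\sum_{n\le N}1/n\le\lambda$, there is a rank $c\le r$ with
$$c\cdot(w_V)_{(c)}^2\ge\mathrm{SJ}^{top}(w_V,r)/\lambda .\tag{4}$$
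We then use case (i), and the targets are the $c$ items with the largest values of $w_V$.

*The pool.* Let $j\notin V$, so that $\mathrm{SJ}^{res}(f_j,kr)>0$. By the same harmonic sum, there is a rank $n_j>kr$ such that $\varphi_j=(f_j)_{(n_j)}$ satisfies
$$n_j\varphi_j^2\ge\mathrm{SJ}^{res}(f_j,kr)/\lambda .$$
Let $t_j=\lfloor(n_j/(2dGc))^{1/2}\rfloor$. Since $\rho\ge1$, we have $n_j>kr\ge2dGc$, and so $t_j\ge1$.

From the $n_j$ most frequent items of $R_j$, choose a set $\mathcal P_j$ of $Gt_j^2c\le n_j/(2d)$ items. We require these sets to be disjoint and to avoid the targets. This is possible if we treat the indices in increasing order of $n_j$, because at most $c+(d-1)n_j/(2d)$ items are unavailable for $\mathcal P_j$, and $c\le n_j/2$.

Divide $\mathcal P_j$ into $t_j$ segments, each with $Gt_j$ rows and $c$ columns. Over all the segments, $\sum_\tau1/g_\tau\le d/G=1/(1200ps)$. So Lemma 6 applies.

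*The increase in the join size.* In any merge, each target receives $t_j$ items of $\mathcal P_j$. Their total frequency in $R_j$ is at least
$$t_j\varphi_j\ge\Big(\frac{\mathrm{SJ}^{res}(f_j,kr)}{8dG\lambda c}\Big)^{1/2}=\Delta_j(kr)\Big(\frac{\rho r}c\Big)^{1/2}.$$

The new contribution of a target to the join is a product of $d$ sums over the items merged into it, the target included. Expand this product. All the terms are non-negative. Those that use the same item in all $d$ factors give the contribution of these items to $J$.

Consider the terms that use the target for each $j\in V$ and an item of $\mathcal P_j$ for each $j\notin V$. Since $d\ge2$ and these sources are disjoint, each such term uses at least two different items, and so it is new. Hence every merge increases the join size by at least
$$\Gamma=c\cdot(w_V)_{(c)}\prod_{j\notin V}\Big(\Delta_j(kr)\,(\rho r/c)^{1/2}\Big).$$

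If $V=\emptyset$, then $\Gamma=\rho^{d/2}B_k\ge\rho B_k$. This is at least $B_k$ in part (b), and at least $H_k$ in part (a). If $V\ne\emptyset$, we keep one of the factors $(\rho r/c)^{1/2}\ge1$ and use (4), which gives
$$\Gamma\ge\Big(\frac\rho\lambda\Big)^{1/2}\big(r\cdot\mathrm{SJ}^{top}(w_V,r)\big)^{1/2}\prod_{j\notin V}\Delta_j(kr)\ge H_k .$$

On the presentations of the merges, a sound algorithm outputs $J^+\ge J+\Gamma$ with probability at least $9/10$. By Lemma 6, it does so on the presentations of $F$ with probability at least $4/5$. □

### 5.3 Instance optimality

Say that an algorithm *certifies $x$ on $F$* if it is sound and, on every presentation of $F$, outputs at most $x$ with probability at least $1/2$.

**Corollary 1.** *Let $F$ have fewer than $N/2$ distinct items.*

*(a) Suppose that some one-pass algorithm with $s$ bits certifies $x$ on $F$. Then, on every presentation of $F$, CERTSKETCH with $k=\lceil Cs\log^2N\rceil$ outputs $J\le J^+\le(1+\epsilon)x$ with probability $1-\delta$. It uses $O(s\epsilon^{-2}\log^6N\cdot\log(mN)\cdot\log\frac1\delta)$ bits.*

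*(b) Suppose that some $p$-pass algorithm with $s$ bits certifies $x$ on $F$. Then CERTSKETCH-2 with $k=\lceil Cps\log N\rceil$ has the same guarantee. It uses $O(ps\epsilon^{-2}\log^5N\cdot\log(mN)\cdot\log\frac1\delta)$ bits.*

*Proof.* In part (a), Theorem 3 gives $x\ge J+H_k$, and Theorem 1 gives $J^+\le J+\epsilon(J+H_k)\le(1+\epsilon)x$. Part (b) follows in the same way, with $B_k$ and Theorem 2. □

The parameters in Corollary 1 do not depend on $F$, so one algorithm serves all these databases at once.

**Corollary 2.** *Let $F$ have fewer than $N/2$ distinct items, and put $k_1=\min\{k:H_k\le J\}$ and $k_2=\min\{k:B_k\le J\}$. Certifying $2J$ on $F$ requires $\Omega(k_1/\log^2N)$ bits in one pass and $\Omega(k_2/(p\log N))$ bits in $p$ passes. Conversely, $\tilde O(k_1)$ bits suffice in one pass, and $\tilde O(k_2)$ bits suffice in two passes.*

*Proof.* If an $s$-bit one-pass algorithm certifies $2J$, then Theorem 3 gives $H_k\le J$ for $k=\lceil Cs\log^2N\rceil$, so $k_1\le k$. The bound for $p$ passes follows in the same way. For the converse, apply Theorems 1 and 2 with $k=k_1$ and $k=k_2$ respectively, $\epsilon=1/2$ and $\delta=1/10$. □

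## 6 Conclusions

For a constant number of streams joined on one attribute, and for every database that occupies less than half of the domain, the smallest certifiable upper bound is $J+H_k$ in one pass and $J+B_k$ in a constant number $p\ge2$ of passes. This holds up to a factor $1+\epsilon$ in the bound and $\epsilon^{-2}\,\mathrm{polylog}$ factors in the space. Residual self-join sizes therefore limit what any sound algorithm can report.

Our optimality results concern the upper endpoint. We do not claim that the lower endpoint, or the additive length of the interval, is optimal on every database. Lower endpoints appear to depend on arithmetic structure. For example, if only one frequency in a stream is odd, then counters modulo 2 identify that item, however small its frequency is. It also remains to reduce the logarithmic factors, to avoid scanning the domain at query time, and to treat joins on several attributes.
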